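# On Collusion-Resistant Qualification and Reductions Among Tournament Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large competitions are often decided in two stages: at most $n$ teams qualify, and a tournament rule for $n$ teams picks the champion among them. We ask how much $k$ teams that fix their mutual matches can change the distribution of the set of finalists, given that an undefeated team must always qualify. The group stage of Mikšaník, Schvartzman and Soukup limits this change to $(k-1)^2/n$ in total variation.

We prove three results. First, a simple rule achieves $3k/n$. It extends any top-cycle consistent $k$-SNM-$\alpha$ rule for $n$ teams to any number of teams, adds at most $3k/n$ to $\alpha$, and preserves monotonicity and cover-consistency. Second, the least possible change is $\Theta(k/n)$ for $2\le k\le n$, and it is $(1+o(1))k/n$ when both $k$ and $n/k$ tend to infinity. The sharp upper bound rests on a packing lemma for almost dominating sets in tournaments. Third, if the given top-cycle consistent rule is also $(k-1)$-SNM-$(\alpha-\gamma)$ for some $\gamma>0$, and $n\ge 32k/\gamma$, then it extends with a loss exponentially small in $\gamma n/k$.

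## 1 Introduction

An organizer has $N$ teams and one trophy. A *tournament rule* turns the results of the pairwise matches into a random winner, and is usually judged on three properties.

1. An undefeated team should win. Such rules are *Condorcet-consistent* (CC). *Top-cycle consistency* and *cover-consistency* are stronger forms of this requirement.
2. No team should benefit from throwing a match. Such rules are *monotone*.
3. No set of at most $k$ teams should raise its joint winning probability by more than $\alpha$ by fixing the matches inside the set. Such rules are *$k$-SNM-$\alpha$*.

Properties 1 and 3 conflict when $\alpha=0$, even for $k=2$ [1]. For pairs, the least achievable $\alpha$ is $1/3$ [11]. For larger $k$, the best rule for a fixed number of teams solves a linear program, but that program grows exponentially with the number of teams.

This led Mikšaník, Schvartzman and Soukup [9] to study *reductions*. They split the teams at random into $n$ groups, advance one team from each group, and run a given top-cycle consistent $k$-SNM-$\alpha$ rule on the $n$ finalists. The resulting rule is $k$-SNM-$\alpha'$ with
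$$\alpha'\le \alpha+(1-\alpha)\frac{(k-1)^2}{n}.$$
The error term bounds the probability that two colluders share a group. By the birthday paradox, the final must have far more than $k^2$ teams for it to be small.

Their argument uses only one strategic fact about the group stage: colluders can barely affect who qualifies. This property matters in its own right. The suspected fix between West Germany and Austria at the 1982 World Cup concerned which teams would advance. We therefore ask:

> *If at most $n$ teams qualify, and an undefeated team always does, how little influence can $k$ colluders be given over the set of finalists?*

We call a randomized choice of at most $n$ finalists a *qualification rule with $n$ slots*. Its *$k$-sensitivity* is the largest total variation distance by which $k$ colluders can move the distribution of the set of finalists. We write $r\circ Q$ for the rule that runs $r$ on the finalists chosen by $Q$.

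Our first contribution removes the birthday barrier. The rule $\mathrm{Hill}_n$ runs the Randomized King-of-the-Hill rule of [12] and stops it once at most $n$ teams are left.

**Theorem 1.** *The qualification rule $\mathrm{Hill}_n$ is top-cycle consistent and has $k$-sensitivity at most $3k/n$ for every $k$. If $r$ is a top-cycle consistent $k$-SNM-$\alpha$ rule for $n$ teams, then $r\circ\mathrm{Hill}_n$ is a top-cycle consistent $k$-SNM-$\alpha'$ rule for any number of teams, where*
$$\alpha'\le\alpha+(1-\alpha)\frac{3k}{n}.$$
*It is monotone if $r$ is, and cover-consistent if $r$ is.*

This improves the bound of [9] for every $k\ge5$. It shows that $O(k/\varepsilon)$ teams suffice to determine the optimal manipulability of top-cycle consistent rules to within $\varepsilon$, where [9] needs order $k^2/\varepsilon$.

Our second and main contribution answers the question, including the leading constant.

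**Theorem 2.** *Let $2\le k\le n$.*

*(a) Some top-cycle consistent qualification rule with $n$ slots has $k$-sensitivity at most $\big(1+O((k/n)^{1/11})\big)\,k/n$.*

*(b) Every CC qualification rule with $n$ slots has $k$-sensitivity at least $k/(12n)$, and at least $(1-o(1))\,k/n$ as $\min\{k,n/k\}\to\infty$. These bounds hold on $N$ teams for every $N\ge2n$.*

The manipulation behind part (b) is of the 1982 kind: the colluders raise the probability that certain members of the coalition all advance.

Part (b) limits reductions that, like the one in [9], protect the guarantee of an arbitrary final. It does not limit reductions that know more about $r$. The SignificantOnly rule of [9] lets triples gain $1/2$ but lets pairs gain only $1/3$. Our third contribution shows that a gap of this kind makes the loss exponentially small.

**Theorem 3.** *Let $k\ge2$, $0<\gamma\le\alpha\le1$ and $n\ge32k/\gamma$. Suppose a top-cycle consistent rule for $n$ teams is both $k$-SNM-$\alpha$ and $(k-1)$-SNM-$(\alpha-\gamma)$. Then for every number of teams there is a top-cycle consistent $k$-SNM-$\alpha'$ rule with*
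$$\alpha'\le\alpha+5\gamma\cdot2^{-\gamma n/(32k)}.$$

We do not claim that the constructions in Theorems 2(a) and 3 preserve monotonicity.

### 1.1 Related Work

The closest work is [9], which introduced these reductions, the use of dummy teams in them, and the accounting in Lemma 1 below. Pennock, Schvartzman and Xue [10] give reductions in the other direction, from many teams to few, for pairwise collusion. Bounds for specific rules appear in [3, 9, 11, 12]. Ding, Li and Wang [4] study stronger notions of pairwise non-manipulability. Randomized King-of-the-Hill is due to Schvartzman, Weinberg, Zlatin and Zuo [12], who proved it cover-consistent, monotone and 2-SNM-$1/3$. The fairness and monotonicity parts of Theorem 1 extend those properties to the truncated rule.

Several of our tools come from other areas. Sensitivity is total variation stability [2] for the adjacency relation defined by match fixing. Our lower bound follows a path of adjacent inputs, as packing arguments in differential privacy do [6]. The random threshold of Section 5 adapts the noisy threshold tests of that field [5]. The sampling step of Section 4 is an $\varepsilon$-net argument [8]. Fractional domination in tournaments is well studied (see [7]), but we have not found Lemma 2 in that literature.

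## 2 Notation

A *tournament* $T$ orients every pair in a finite set $V$ of teams, labelled by positive integers. We write $T[U]$ for the sub-tournament on $U\subseteq V$. A *Condorcet winner* beats all other teams. The *top cycle* $\mathcal C(T)$ is the smallest nonempty set whose members beat all non-members. We often use the following fact:
$$\text{if } U\cap\mathcal C(T)\ne\emptyset,\text{ then }\mathcal C(T[U])\subseteq\mathcal C(T).\tag{1}$$
It holds because the members of $U\cap\mathcal C(T)$ beat the rest of $U$. Team $y$ *covers* team $x$ if $y$ beats $x$ and every team that $x$ beats.

For a tournament rule $r$, let $r_i(T)$ be the probability that $i$ wins, and let $r_S(T)=\sum_{i\in S}r_i(T)$.

**Definition 1.** A tournament rule is *CC* if a Condorcet winner always wins, *top-cycle consistent* if the winner always lies in the top cycle, and *cover-consistent* if a covered team never wins. It is *monotone* if turning one win of a team into a loss never raises that team's winning probability.

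**Definition 2.** Tournaments $T,T'$ are *$S$-adjacent* if they differ only in matches between two members of $S$. The *gain* of $S$ is $r_S(T')-r_S(T)$. A rule is *$k$-SNM-$\alpha$* if the gain is at most $\alpha$ whenever $|S|\le k$. We always take $\alpha\in[0,1]$.

**Definition 3.** A *qualification rule with $n$ slots* maps each tournament $T$ to a random nonempty set $Q(T)$ of at most $n$ teams. It is *CC* if $Q(T)$ always contains the Condorcet winner when there is one. It is *top-cycle consistent* if $Q(T)$ always meets $\mathcal C(T)$. Its *$k$-sensitivity* is the supremum of the total variation distance between $Q(T)$ and $Q(T')$, over all $|S|\le k$ and all $S$-adjacent $T,T'$.

Given a rule $r$ for $n$ teams, the rule $r\circ Q$ draws $W=Q(T)$ and lists its members in order of label. It fills the empty slots with dummy teams, which lose to all real teams and have fixed results among themselves. It then runs $r$.

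**Lemma 1.** *Let $r$ and $Q$ be top-cycle consistent. If $r$ is $k$-SNM-$\alpha$ and $Q$ has $k$-sensitivity at most $\varepsilon$, then $r\circ Q$ is top-cycle consistent and $k$-SNM-$(\alpha+(1-\alpha)\varepsilon)$.*

*Proof.* The winner lies in $\mathcal C(T[W])$, so it is not a dummy, and it lies in $\mathcal C(T)$ by (1). For $S$-adjacent $T,T'$, couple $Q(T)$ and $Q(T')$ so that they agree with probability at least $1-\varepsilon$. If both equal $W$, the two finals are $(S\cap W)$-adjacent and the gain is at most $\alpha$. Otherwise the gain is at most $1$. ∎

The proof allows a different rule $r$ for each set $W$. If $r$ is only CC and there are at least $n$ teams, one can fill the empty slots with the lowest-labelled real teams instead. This gives a CC rule with the same bound.

## 3 Analysis for the Hill Rule

For a set $U$ and a team $p\in U$, let $U_p$ be the set of teams in $U$ that beat $p$.

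**Definition 4 ($\mathrm{Hill}_n$).** Start with $U=V$ and repeat the following.

1. If $|U|\le n$, output $U$.
2. Otherwise draw a uniformly random *prince* $p\in U$. If $U_p=\emptyset$, output $\{p\}$. If not, replace $U$ by $U_p$.

A group stage is exposed whenever two colluders meet, and there are $\binom k2$ pairs. Here every observed match involves a prince, so the rule is exposed only when one of the $k$ colluders is drawn.

*Proof of Theorem 1.* **Sensitivity.** Run the rule on $S$-adjacent tournaments $T,T'$ with the same princes. The runs agree until a member of $S$ is drawn. Let $g(U)$ be the probability that this ever happens when the run on $T$ starts from $U$. Define
$$\varphi(x)=\begin{cases}2x/n^2,&0\le x\le n,\\ 3/n-1/x,&x\ge n.\end{cases}$$
This function is nonnegative, increasing, concave and less than $3/n$. It satisfies
$$\varphi(u)\ge 1/u+\varphi(u/2)\qquad\text{for all }u\ge n.$$
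Indeed, equality holds for $u\ge2n$, and for $n\le u\le2n$ the two sides differ by $(u-n)(2n-u)/(n^2u)\ge0$.

We show by induction that $g(U)\le k\varphi(|U|)$. If $|U|\le n$, then $g(U)=0$. If $u=|U|>n$, the average of $|U_p|$ over $p\in U$ is $(u-1)/2$. Jensen's inequality gives
$$g(U)\le\frac ku+\frac1u\sum_{p\in U}k\varphi(|U_p|)\le\frac ku+k\varphi(u/2)\le k\varphi(u).$$
Hence the sensitivity is at most $3k/n$.

**Top cycle.** Suppose $U$ meets $\mathcal C(T)$. If $p\notin\mathcal C(T)$, all of $U\cap\mathcal C(T)$ survives the round. If $p\in\mathcal C(T)$, then $U_p\subseteq\mathcal C(T)$, and either $U_p$ is nonempty or $p$ is output. So the output meets $\mathcal C(T)$, and Lemma 1 gives the bound on $\alpha'$.

**Covering.** Whenever $x\in U$ and $y$ covers $x$ in $T$, also $y\in U$, because $y$ beats every prince that $x$ beat. In particular, a prince with $U_p=\emptyset$ is uncovered. Thus a finalist that is covered in $T$ is covered in the final as well, and a cover-consistent $r$ never selects it.

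**Monotonicity.** Let $f(T,U)$ be the probability that team $a\in U$ wins when the rule starts from $U$. Let $T'$ arise from $T$ by turning a win of $a$ into a loss. We show $f(T',U)\le f(T,U)$ by induction. For $|U|\le n$ this is the monotonicity of $r$. For $|U|>n$,
$$|U|\,f(T,U)=\mathbf 1[U_a=\emptyset]+\sum_{p\in U:\ a\text{ beats }p}f(T,U_p).$$
In passing to $T'$, the indicator cannot increase and the sum gains no new term. For each remaining term, the matches of $p$ are unchanged, so $U_p$ is unchanged and the induction hypothesis applies. ∎

The improvement requires leaving the group stage. Take a transitive tournament, let $S$ be its top $k$ teams with $k$ even, and let $H$ be the better half of $S$. Suppose $k^2=o(n)$ and let $N\to\infty$. The group stage advances all of $H$ with probability $1-o(1)$. If $S$ moves $H$ below $S\setminus H$, this probability is multiplied by $(1-k/(2n))^{k/2}$. So the sensitivity of the group stage is at least $(1-o(1))k^2/(4n)$.

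## 4 Asymptotically Optimal Qualification Rules

To reach $k/n$, we want each team to act as a prince with probability only about $1/n$. We first show that such a choice of princes exists in every tournament. That choice depends on the whole tournament, so colluders could influence it. We avoid this by making the choice inside a small random sample.

### 4.1 A Packing Lemma

For a set $P$ of teams, let $D(P)$ be the set of teams outside $P$ that beat every member of $P$. In particular, $D(\emptyset)=V$.

**Definition 5.** A *chain* is a possibly empty set of teams that induces a transitive sub-tournament. A chain $P$ is *$m$-decisive* if $|D(P)|<m$.

**Lemma 2.** *For every tournament and every integer $m\ge1$, there is a distribution over $m$-decisive chains that includes each team with probability at most $1/m$.*

The bound is tight: in a transitive tournament on at least $m$ teams, every $m$-decisive chain contains one of the top $m$ teams.

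*Proof.* A maximal chain has $D(P)=\emptyset$, so $m$-decisive chains exist. By the minimax theorem, it suffices to show that for all weights $w:V\to\mathbb R_{\ge0}$, some $m$-decisive chain has $w(P)\le w(V)/m$. By scaling, this follows from the claim below.

*Claim. If every $m$-decisive chain has weight at least $1$, then $w(V)\ge m$.*

We use induction on $|V|$. The empty chain has weight $0$, so it is not $m$-decisive, and therefore $|V|\ge m$. Replacing $w$ by $\min\{w,1\}$ preserves the hypothesis, so assume $w\le1$. Let $A$ be the set of teams of weight $1$, and let $B=V\setminus A$. If $B=\emptyset$, then $w(V)=|V|\ge m$.

Otherwise fix $p\in B$. On the set $V_p$ of teams that beat $p$, define
$$w'(q)=\begin{cases}1,&q\in A,\\ w(p)+w(q),&q\in B.\end{cases}$$
Let $P$ be an $m$-decisive chain of $T[V_p]$. Then $P\cup\{p\}$ is an $m$-decisive chain of $T$, so $w(p)+w(P)\ge1$. Since $w(p)<1$, the chain $P$ is nonempty. If $P$ meets $A$, then $w'(P)\ge1$. If it does not, then $w'(P)\ge w(p)+w(P)\ge1$. The induction hypothesis for $T[V_p]$ now gives
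$$m\le w'(V_p)\le|A|+\sum_{q\in B\cap V_p}\big(w(p)+w(q)\big).$$
Sum this over $p\in B$. Each unordered pair in $B$ appears exactly once, so
$$m|B|\le|A||B|+(|B|-1)\,w(B).$$
Dividing by $|B|$ gives $m\le|A|+w(B)=w(V)$. ∎

### 4.2 The SampledChain Rule

Let $t=\lfloor(n/k)^{1/11}\rfloor$. We may assume that $t$ exceeds a large absolute constant, since otherwise Theorem 2(a) follows from Theorem 1. Set
$$\rho=t^5/n,\qquad m=t^5-t^4.$$
For each labelled tournament, fix one distribution as in Lemma 2.

**Definition 6 (SampledChain).**

1. Let $V_1=\mathrm{Hill}_{tn}(T)$.
2. Form $R\subseteq V_1$ by including each team independently with probability $\rho$.
3. Draw an $m$-decisive chain $P$ of $T[R]$ from its fixed distribution.
4. Let $V_2$ be the set of teams in $V_1$ that lose to no member of $P$.
5. Output $\mathrm{Hill}_n(T[V_2])$.

Step 5 does nothing unless $|V_2|>n$, and this is rare.

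**Lemma 3.** *For all sufficiently large $t$, we have $\Pr[|V_2|>n]\le3/t$ on every tournament.*

The proof is in Appendix A.

*Proof of Theorem 2(a).* If $P$ meets $\mathcal C(T[V_1])$, then the top member of $P$ lies in both $\mathcal C(T[V_1])$ and $V_2$. Otherwise all of $\mathcal C(T[V_1])$ lies in $V_2$. By Theorem 1 and (1), the rule is top-cycle consistent.

We couple the runs on $S$-adjacent $T,T'$, where $|S|\le k$. They can separate in four ways.

- Step 1 produces different sets. By Theorem 1, this has probability at most $3k/(tn)$. Otherwise we use the same sample $R$ in both runs.
- The sample contains two members of $S$. This has probability at most $k^2\rho^2/2\le k/(2tn)$, because $t^{11}\le n/k$. Otherwise $T[R]=T'[R]$, and we use the same chain $P$.
- The chain contains a member of $S$. By Lemma 2, each team lies in $P$ with probability at most $\rho/m$. So this has probability at most $k\rho/m=\frac{t}{t-1}\cdot\frac kn$. Otherwise both runs have the same set $V_2$.
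- Step 5 produces different sets. By Lemma 3 and Theorem 1, this has probability at most $(3/t)(3k/n)$.

The four bounds sum to at most $(1+15/t)\,k/n$. ∎

### 4.3 The Lower Bound

We find a few teams that are unlikely to qualify together, and let them climb to the top by colluding with one block of opponents at a time.

*Proof of Theorem 2(b).* Let $Q$ be CC. Consider tournaments on $N\ge2n$ teams. Let $\varepsilon$ be the largest value of
$$\Pr[Y\subseteq Q(T')]-\Pr[Y\subseteq Q(T)]\tag{2}$$
over all $\emptyset\ne Y\subseteq S$ with $|S|\le k$ and all $S$-adjacent $T,T'$. The $k$-sensitivity is at least $\varepsilon$.

Fix integers $1\le\ell<k$ and $n\le M\le2n$. Take a tournament $T_0$ in which a set $B$ of $M$ teams beats all other teams. At most $n$ teams qualify, so by averaging, some $\ell$-element set $X\subseteq B$ satisfies
$$\Pr[X\subseteq Q(T_0)]\le\binom n\ell\Big/\binom M\ell\le(n/M)^\ell.$$

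Split $B\setminus X$ into $b=\lceil(M-\ell)/(k-\ell)\rceil$ blocks of at most $k-\ell$ teams each. Obtain $T_i$ from $T_{i-1}$ by letting every member of $X$ beat every member of block $i$. Each step is a manipulation by at most $k$ teams that include $X$. Hence
$$\Pr[X\subseteq Q(T_b)]\le(n/M)^\ell+b\varepsilon.$$

In $T_b$, the members of $X$ beat everyone else. So $X$ can make any $x\in X$ a Condorcet winner, which then qualifies with certainty. Therefore $\Pr[x\notin Q(T_b)]\le\varepsilon$, and a union bound gives $\Pr[X\subseteq Q(T_b)]\ge1-\ell\varepsilon$. We conclude that
$$\varepsilon\ge\frac{1-(n/M)^\ell}{b+\ell}.$$

For $\ell=1$ and $M=2n$, we have $b+1\le2n/(k-1)+2\le6n/k$. This gives $\varepsilon\ge k/(12n)$.

For the asymptotic bound, take $\ell=\lfloor\sqrt{\min\{k,n/k\}}\rfloor$ and $M=\lceil(1+\ell^{-1/2})n\rceil$. Then $(n/M)^\ell\le1/(1+\sqrt\ell)=o(1)$. Since $\ell=o(k)$ and $\ell=o(n/k)$, also $b+\ell=(1+o(1))n/k$. ∎

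The bound also applies to the loss of the reduction, if $n>k$ and the final may depend on who qualified. Take $Y$ and $S$ attaining the maximum in (2). Let the final select a member of $Y$ when all of $Y$ qualifies, and otherwise a finalist outside $S$ (a dummy if necessary). This final ignores all results, so it is $k$-SNM-$0$ for every set of finalists. Yet $S$ gains $\varepsilon$ overall. This final is not CC, so the argument gives no lower bound on how the optimal manipulability of CC rules varies with $n$.

## 5 Exponentially Small Loss from a Gap Between Coalition Sizes

Let $r$ satisfy the hypotheses of Theorem 3. Whenever a colluder fails to qualify, the remaining ones gain at most $\alpha-\gamma$. We design the reduction so that this saving pays for nearly all cases in which the colluders change the set of finalists. Set
$$\rho=\frac{\gamma}{4k},\qquad h=\Big\lfloor\frac{\rho n}{8}\Big\rfloor=\Big\lfloor\frac{\gamma n}{32k}\Big\rfloor\ge1,\qquad\delta=\frac1{2^h-1}.$$

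**Definition 7 (Panel rule).**

1. Form a *panel* $R$ by including each team independently with probability $\rho$. Let $c_i$ be the number of panelists that beat team $i$.
2. Independently draw a threshold $s\in\{1,\dots,h\}$, with $\Pr[s=j]=2^{j-1}\delta$. Let $W=\{i:c_i<s\}$.
3. If $W\ne\emptyset$, run $r\circ\mathrm{Hill}_n$ on $T[W]$. Otherwise select the lowest-labelled team of $\mathcal C(T[R])$.

**Lemma 4.** *On every tournament, $\Pr[|W|>n]\le2^{-h}$.*

The proof is in Appendix B.

*Proof of Theorem 3.* **Top cycle.** For $i\in\mathcal C(T)$ and $j\notin\mathcal C(T)$, we have $c_i\le|R\cap\mathcal C(T)|\le c_j$. So $W$ meets $\mathcal C(T)$ whenever it is nonempty. If $W$ is empty, every team of $\mathcal C(T)$ loses to a panelist, so $R$ meets $\mathcal C(T)$. In both cases (1) shows that the winner lies in $\mathcal C(T)$.

**Manipulability.** Fix $S$-adjacent $T,T'$ with $|S|\le k$, and use the same $R$ and $s$ for both. Let $J=|R\cap S|$. Suppose both runs produce the same nonempty set $W$. If $|W|\le n$, the conditional gain is at most $\alpha$, and it is at most $\alpha-\gamma$ if $|S\cap W|<k$. If $|W|>n$, Theorem 1 weakens these bounds by at most $3k/n$. By Lemma 4, this adds at most
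$$\eta=(3k/n)\,2^{-h}$$
to the expected gain. We set this term aside until the end.

If $J=0$, both runs have the same counts $c_i$ and the same tournament $T[R]$. They therefore have the same set $W$, and if it is empty the gain is $0\le\alpha-\gamma$.

Suppose first that $|S|<k$. The gain is at most $\alpha-\gamma$ when $J=0$, and $\Pr[J\ge1]\le k\rho\le\gamma$. So the expected gain is at most $\alpha+\eta$.

Now suppose $|S|=k$. Let $Z$ be the largest number of losses of a member of $S$ to teams in $R\setminus S$. It has the same value in $T$ and $T'$, and the variables $Z$, $J$, $s$ are independent. There are three cases.

- *Neutral:* $s>Z+J$. All of $S$ lies in $W$ in both runs, and the counts of the other teams agree. So $W$ is the same, and the gain is at most $\alpha$.
- *Good:* $J=0$ and $s\le Z$. The set $W$ is the same in both runs and omits a member of $S$. The gain is at most $\alpha-\gamma$.
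- *Bad:* $J\ge1$ and $s\le Z+J$. The gain is at most $1$.

The expected gain is thus at most $\alpha+\Pr[\text{bad}]-\gamma\Pr[\text{good}]+\eta$.

For integers $z\ge0$, let $F(z)=\Pr[s\le z]=\delta(2^{\min\{z,h\}}-1)$. Then $F(z+j)\le2^j(F(z)+\delta)$ for all $j\ge0$. Since $J$ is binomial with parameters $k$ and $\rho$,
$$\Pr[\text{good}\mid Z]=(1-\rho)^kF(Z),$$
$$\Pr[\text{bad}\mid Z]\le\big((1+\rho)^k-(1-\rho)^k\big)\big(F(Z)+\delta\big).$$
By our choice of $\rho$,
$$\Big(\frac{1-\rho}{1+\rho}\Big)^k\ge(1-2\rho)^k\ge1-\frac\gamma2\ge\frac1{1+\gamma}.$$
Hence $(1+\rho)^k-(1-\rho)^k\le\gamma(1-\rho)^k$, and so $\Pr[\text{bad}]\le\gamma\Pr[\text{good}]+\gamma\delta$.

For every $S$, then, the gain is at most $\alpha+\gamma\delta+\eta$. Finally, $\delta\le2\cdot2^{-h}$ and $3k/n\le3\gamma/32$, so
$$\gamma\delta+\eta\le2.1\,\gamma\,2^{-h}\le5\gamma\cdot2^{-\gamma n/(32k)}.\qquad∎$$

## 6 Conclusion and Future Directions

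Making it hard for $k$ teams to influence who qualifies requires a number of finalists linear in $k$. When both $k$ and $n/k$ are large, the least possible influence is $(1+o(1))k/n$. A gap between the guarantees for $k$ and $k-1$ colluders allows a reduction whose loss is exponentially small.

Our constants are not optimized, and for $k=3$ they give no improvement over [9] at sizes where the linear program can be solved. We leave three questions open. What is the exact leading constant of the optimal sensitivity for fixed $k$? Can the constant $1$ be attained while preserving monotonicity? Is the optimal manipulability against $k$ colluders eventually constant in the number of teams?

## A Missing Proofs from Section 4

*Proof of Lemma 3.* Condition on $V_1$, which has at most $tn$ teams, and compute $D(\cdot)$ in $T[V_1]$. The set $V_2$ consists of $D(P)$ and, if $P\ne\emptyset$, the top member of $P$. So $|V_2|>n$ implies $|D(P)|\ge n$.

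By Lemma 2,
$$\mathbb E|P|\le\frac{\mathbb E|R|}m\le\frac{t^6}{t^5-t^4}=\frac{t^2}{t-1}.$$
Markov's inequality gives $\Pr[|P|>t^2]\le1/(t-1)\le2/t$.

Now fix $A\subseteq V_1$ with $|A|\le t^2$ and $|D(A)|\ge n$. The event $P=A$ requires both $A\subseteq R$ and $|D(A)\cap R|<m$. These two events are independent, because $A$ and $D(A)$ are disjoint. The variable $|D(A)\cap R|$ dominates a binomial variable of mean $\rho n=t^5$, and $m=(1-1/t)t^5$. The Chernoff bound therefore gives
$$\Pr[P=A]\le\rho^{|A|}e^{-t^3/2}.$$
Summing over all such $A$ yields at most
$$e^{-t^3/2}\sum_{j\le t^2}\binom{tn}{j}\rho^j\le e^{-t^3/2}\sum_{j\le t^2}t^{6j}\le2t^{6t^2}e^{-t^3/2}.$$
This is at most $1/t$ for large $t$. Adding the two bounds proves the lemma. ∎

## B Missing Proofs from Section 5

*Proof of Lemma 4.* In any tournament, at most $2d+1$ teams have at most $d$ losses, since any $q$ teams lose $(q-1)/2$ matches on average among themselves.

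For a set $H$ of $h$ teams, let $E_H$ be the event that every member of $H$ loses to fewer than $h$ members of $R\setminus H$. If $H\subseteq W$, then $E_H$ holds. Moreover, $E_H$ is independent of the event $H\subseteq R$.

If both $E_H$ and $H\subseteq R$ hold, then every member of $H$ has at most $2h-2$ losses in $T[R]$. Fewer than $4h$ panelists have this property, so at most $\binom{4h}h$ sets $H$ satisfy both events at once. Taking expectations,
$$\rho^h\,\mathbb E\binom{|W|}{h}\le\sum_H\Pr[H\subseteq R]\Pr[E_H]\le\binom{4h}{h}.$$
Since $4h\le\rho n/2\le n$, Markov's inequality gives
$$\Pr[|W|>n]\le\rho^{-h}\binom{4h}h\Big/\binom nh\le\Big(\frac{4h}{\rho n}\Big)^h\le2^{-h}.\qquad∎$$
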